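# Minimax Rates for the Conditional Mode of a Markov Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Yao estimate a conditional mode from $n$ spatial observations with $d$ covariates at the rate $n^{-2/(d+7)}$. We determine how far this rate can be improved when the covariates are the $d=2N$ neighbours of a site of $\mathbb Z^N$. We consider nearest-neighbour Markov fields with values in $[0,1]$, smooth potentials and a well-separated interior conditional mode, which is estimated at a fixed interior point. With three bounded derivatives, the minimax rate is $n^{-1/4}$ for every $N$. Suppose that, near the point, the mode is also additive and has slope bounded away from zero in at least $r$ neighbours. The minimax rate is then $n^{-1/4}$ for $r\le1$, $n^{-2/7}$ for $r=2$, and $n^{-3/7}$ for $r\ge3$. Exact rates are also obtained for all higher integer orders of smoothness. The upper bounds need neither stationarity nor mixing. Without the Markov property, $n^{-2/(d+7)}$ cannot be improved at a point with distinct coordinates, even for stationary one-dependent fields.

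**Key words and phrases:** Additive model, Lattice autoregression, Markov random field, Minimax lower bound, Modal regression.

## 1. Introduction

Modal regression describes a response through its most likely value given the covariates, and it is known for converging slowly. The mode of a univariate density with three derivatives has minimax rate $n^{-2/7}$; see Romano (1988) and Tsybakov (1990). With $d$ covariates, kernel methods give $n^{-2/(d+7)}$; see Chen et al. (2016) and, for $d=1$, Xiang and Yao (2022). For random fields, Dabo-Niang et al. (2014) proved consistency. Wang and Yao (in press) obtained asymptotic normality at the rate $n^{-2/(d+7)}$ under spatial mixing.

Wang and Yao single out one case in which dimension is an obstacle: predicting a lattice site from its neighbours. On a planar grid their rate is $n^{-2/11}$. They propose an additive modal model as a remedy, following the treatment of conditional means by Gao et al. (2006) and Lu et al. (2007). Classical additive theory (Stone, 1985) suggests that the best outcome would be the one-covariate rate $n^{-1/4}$.

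We study this autoregression. Let $\mathbf e_1,\dots,\mathbf e_d$, $d=2N$, be the signed unit vectors of $\mathbb Z^N$. The target is

$$m(\mathbf x)=\operatorname{Mode}(Y_{\mathbf i}\mid \mathbf X_{\mathbf i}=\mathbf x),\qquad \mathbf X_{\mathbf i}=(Y_{\mathbf i+\mathbf e_1},\dots,Y_{\mathbf i+\mathbf e_d}).\tag{1.1}$$

Conditioning only on the neighbours loses no information when the field is Markov. For smooth Markov fields with a well-separated interior mode, we find the exact pointwise minimax rates with and without additivity. Call a neighbour *active* if the slope of $m$ in that neighbour stays away from zero near the target point. Three conclusions follow when the potentials have three derivatives.

- The Markov property alone gives the rate $n^{-1/4}$ in every dimension.
- Additivity improves this to $n^{-2/7}$ with two active neighbours, and to $n^{-3/7}$ with three. The last rate is faster than the optimal rate for the mode of a single density from independent data.
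- For stationary one-dependent fields, at a point with distinct coordinates, no estimator improves on $n^{-2/(d+7)}$ in general or on $n^{-1/4}$ under local additivity. This holds even when every neighbour is active.

The closest earlier result that we know is due to Vandermeulen et al. (2024). They show that clique size governs the $L^1$ rate for estimating a positive Lipschitz Markov density from independent copies. Our first conclusion is in that spirit, although it concerns a pointwise functional and a single realization. The second is not explained by clique size, which is two throughout. The role of the number three recalls Gauss's characterization of the normal law through its most likely value, which needs samples of size three (Duerinckx et al., 2014).

Our estimator borrows several ideas: coding sets (Besag, 1974), estimation over finite nets (Birgé, 1983), marginal integration (Linton and Nielsen, 1995), and integration by parts against a score (Hyvärinen, 2005). Its inverse weights resemble interaction screening (Vuffray et al., 2016; Shah et al., 2021). The step that produces the different rates is Lemma 2.2.

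Section 2 gives the model, the estimator and the theorems. Section 3 constructs the fields behind the lower bounds, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

## 2. Spatial Modal Autoregression

### 2.1 Model Framework

A field with values in $[0,1]$ is observed on $I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$. The ratios $n_k/n_l$ are bounded, and $n=\prod_l n_l$. Lattice distance is the $\ell_1$ distance. We write $k'$ for the index with $\mathbf e_{k'}=-\mathbf e_k$.

**Definition 2.1.** A *potential* is a family $V=(V_1,\dots,V_d)$ of continuous functions on $[0,1]^2$ with $V_{k'}(v,y)=V_k(y,v)$. A field is *Markov with potential $V$* if, for every finite $\Lambda$, the conditional density of $Y_\Lambda$ given all other sites is proportional to
$$\exp\Big\{\sum V_k(y_{\mathbf i},y_{\mathbf i+\mathbf e_k})\Big\}.$$
The sum counts each edge meeting $\Lambda$ once.

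The lattice has no triangles, so this is the Hammersley–Clifford form of a positive homogeneous nearest-neighbour model (Besag, 1974). A potential may admit several fields, and we allow all of them. Put

$$H(y,\mathbf x)=\sum_{k=1}^dV_k(y,x_k),\qquad s=\partial_yH .$$

The conditional density of $Y_{\mathbf i}$ given $\mathbf X_{\mathbf i}=\mathbf x$ is $p_V(y\mid\mathbf x)\propto e^{H(y,\mathbf x)}$.

Fix $\mathbf x^0\in(0,1)^d$, integers $\beta\ge3$ and $\alpha\ge\beta-1$, and constants $L,\kappa>0$ such that $W=\mathbf x^0+[-\kappa,\kappa]^d\subset(0,1)^d$. We use the following conditions.

**C1** $\|V_k\|_{C^\beta}\le L$ for every $k$.

**C2** For every $\mathbf x\in[0,1]^d$ there is $m(\mathbf x)\in[\kappa,1-\kappa]$ such that
$$H(m(\mathbf x),\mathbf x)-H(y,\mathbf x)\ge\kappa\{y-m(\mathbf x)\}^2\quad\text{for all }y\in[0,1].$$
Moreover, $\|m\|_{C^\alpha(W)}\le L$.

**C3** At least $r$ indices $k$ are *active*, meaning that $|\partial_km|\ge\kappa$ on $W$.

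**C4** On $W$, $m(\mathbf x)=\sum_km_k(x_k)$.

Condition C2 permits secondary modes. Together with C1, its first part already makes $m$ of class $C^{\beta-1}$, which is why we take $\alpha\ge\beta-1$.

For $0\le r\le d$, let $\mathcal M_r$ be the class of potentials satisfying C1–C3. Let $\mathcal A_r$ be the subclass that also satisfies C4. The minimax risk of a class $\mathcal V$ is

$$R_n(\mathcal V)=\inf_{\hat m}\ \sup\ \mathbb E|\hat m-m(\mathbf x^0)|,$$

where the supremum runs over all fields with a potential in $\mathcal V$. Define $\gamma$ by the table below, and put

$$\rho=n^{-1/(2+\gamma)}.\tag{2.1}$$

| $\gamma$ | $r\le1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $\mathcal M_r$ | $1/\alpha+3/(\beta-1)$ | $4/\alpha$ | $4/\alpha$ |
| $\mathcal A_r$ | $1/\alpha+3/(\beta-1)$ | $3/\alpha$ | $1/\max(\alpha,\beta)$ |

We use the bandwidths $h_1=\rho^{1/(\beta-1)}$ and $h_2=\rho^{1/\alpha}$. The one exception is $\mathcal A_r$ with $r\ge3$, where $h_2=\rho^{1/\max(\alpha,\beta)}$.

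### 2.2 Modal Estimation

By inclusion, it suffices to treat $\mathcal V\in\{\mathcal M_0,\mathcal M_2,\mathcal A_2,\mathcal A_3\}$. All nets below are taken in the supremum norm and lie inside the set that they approximate.

Take the sites $\mathbf i\in4\mathbb Z^N$ whose ball of radius two lies in $I_{\mathbf n}$. Split them into five groups $\mathcal I_0,\dots,\mathcal I_4$, each of size comparable to $n$. The crosses $B_{\mathbf i}=\{\mathbf i,\mathbf i+\mathbf e_1,\dots,\mathbf i+\mathbf e_d\}$ are disjoint, and no edge joins two of them.

Given the sites outside the crosses, the vectors $Z_{\mathbf i}=(Y_{\mathbf i},\mathbf X_{\mathbf i})$ are therefore independent. Their conditional densities $p_{\mathbf i}$ are determined by $V$ and the observed boundary values. They are uniformly bounded above and away from zero, and $\partial_y\log p_{\mathbf i}=s$.

Let $\eta=n^{-3/32}$. The pilot $\tilde V$ maximizes $\prod_{\mathbf i\in\mathcal I_0}p_{V'}(Y_{\mathbf i}\mid\mathbf X_{\mathbf i})$ over $V'$ in a smallest $\eta^4$-net of $\mathcal V$. Write $c(\mathbf x)=-\partial_ys(m(\mathbf x),\mathbf x)$, and use a tilde for any quantity computed from $\tilde V$. We estimate a linear functional $\int Fs$ from group $t$ by

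$$\hat T_t(F)=\int F\tilde s-\frac1{|\mathcal I_t|}\sum_{\mathbf i\in\mathcal I_t}\frac{\partial_yF(Z_{\mathbf i})}{\tilde p_{\mathbf i}(Z_{\mathbf i})}.\tag{2.2}$$

Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\max(\alpha,\beta)$. Put $K_h=h^{-1}K(\cdot/h)$ and $\delta=\kappa/5$, and define

$$G(\mathbf u)=\begin{cases}\prod_jK_{h_2}(u_j),&\mathcal V=\mathcal M_0,\mathcal M_2,\\[3pt] \sum_jK_{h_2}(u_j)\prod_{l\ne j}K_\delta(u_l)-(d-1)\prod_lK_\delta(u_l),&\mathcal V=\mathcal A_2,\mathcal A_3.\end{cases}\tag{2.3}$$

Let $\bar m$ be the modal function of some member of $\mathcal V$, and let $\|\mathbf x'-\mathbf x^0\|_\infty\le3\delta$. Set $w(\mathbf x)=G(\mathbf x-\mathbf x')/\tilde c(\mathbf x)$. For $\mathcal M_0$, put
$$f_k(y,x_k)=\int K_{h_1}(y-\bar m(\mathbf x))\,w(\mathbf x)\,d\mathbf x_{-k}.$$
For the other three classes, let $f_k$ be the density of the image of the signed measure $w(\mathbf x)d\mathbf x$ under $\mathbf x\mapsto(\bar m(\mathbf x),x_k)$. These three classes use no bandwidth in the response direction.

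In every case, $f_0(y)=\int f_k(y,v)\,dv$ does not depend on $k$. Define

$$F_{\bar m,\mathbf x'}(y,\mathbf x)=\sum_{k=1}^df_k(y,x_k)-(d-1)f_0(y).\tag{2.4}$$

Finally, let $\nu_4$ be the unit mass at $\mathbf x^0$. For $t=4,\dots,1$, let $\nu_{t-1}$ have density $\int|G(\mathbf x-\mathbf x')|\,\nu_t(d\mathbf x')$.

> **Algorithm 1: Four Newton steps for the conditional mode**
>
> 1. Compute $\tilde V$ and set $\bar m_0=\tilde m$.
> 2. Fix a finite $n^{-1}$-net of the modal functions of $\mathcal V$. Let $\mathcal N$ consist of $\tilde m$ and the members of this net within distance $\eta$ of $\tilde m$.
> 3. For $t=1,\dots,4$, put
> $$\hat m_t(\mathbf x')=\int G(\mathbf x-\mathbf x')\bar m_{t-1}(\mathbf x)\,d\mathbf x+\hat T_t(F_{\bar m_{t-1},\mathbf x'}),$$
> and let $\bar m_t$ be a member of $\mathcal N$ closest to $\hat m_t$ in $L^1(\nu_t)$.
> 4. Return $\bar m_4(\mathbf x^0)$.

The algorithm uses the constants defining $\mathcal V$. It does not need to know which neighbours are active.

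### 2.3 Minimax Properties

Throughout, $n$ is sufficiently large. The letter $C$ denotes a positive constant that does not depend on $n$ or on the particular field in the class.

**Theorem 2.1.** *Let $\mathcal V$ be a nonempty class $\mathcal M_r$ or $\mathcal A_r$, $0\le r\le d$, and let $\rho$ be given by (2.1). Then $R_n(\mathcal V)\le C\rho$, and Algorithm 1 attains this bound.*

The proof rests on three lemmas. Let $\mathcal F_t$ be generated by the sites outside the crosses and by the crosses of groups $0,\dots,t$.

**Lemma 2.1.** *There is an event $E\in\mathcal F_0$ of probability at least $1-2\exp(-n^{1/4})$ on which the following hold.*

*(i) $\|\tilde m-m\|_\infty\le C\eta^2$ and $\|\tilde c-c\|_\infty\le C\eta$.*

*(ii) Suppose that $F$ is determined by $\mathcal F_{t-1}$, has a bounded continuous derivative in $y$, and vanishes at $y=0$ and $y=1$. Then*
$$\mathbb E\Big[\Big(\hat T_t(F)-\int Fs\Big)^2\,\Big|\,\mathcal F_{t-1}\Big]\le \frac Cn\|\partial_yF\|_2^2 .$$

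**Lemma 2.2.** *The function $F=F_{\bar m,\mathbf x'}$ has the regularity and boundary values required in Lemma 2.1(ii), and*
$$\Big|\int Fs-\int w(\mathbf x)s(\bar m(\mathbf x),\mathbf x)\,d\mathbf x\Big|\le C\rho,\qquad\|\partial_yF\|_2^2\le C\rho^{-\gamma}.$$

**Lemma 2.3.** *For $V\in\mathcal A_3$, we have $\|m\|_{C^\beta(W)}\le C$.*

**Remark 2.1.** The gain comes from the identity

$$\partial_1V_k(m(\mathbf x),x_k)=\frac{\partial_{x_l}\{V_k(m(\mathbf x),x_k)\}}{\partial_lm(\mathbf x)},\qquad l\ne k,\ l\text{ active}.\tag{2.5}$$

It exchanges the derivative in the response for a derivative in another neighbour, which can be integrated by parts. Under additivity, each term of $G$ is narrow in at most one coordinate $j$. With two active neighbours, we may be forced to take $l=j$. With three, we can always avoid both $j$ and $k$.

The next theorem shows that every entry of the table is sharp.

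**Theorem 2.2.** *There are $\kappa_0,L_0>0$, depending on $(N,\alpha,\beta,\mathbf x^0)$, such that the following holds when $\kappa\le\kappa_0$ and $L\ge L_0$. For every $0\le r\le d$ and $\mathcal V=\mathcal M_r$ or $\mathcal A_r$,*
$$R_n(\mathcal V)\ge\rho/C .$$
*The bound remains true if the supremum is restricted to strictly stationary fields whose strong mixing coefficient between sets $S$ and $S'$ is at most $2\min(|S|,|S'|)\,2^{-\operatorname{dist}(S,S')}$.*

**Corollary 2.1.** *Let $\alpha=2$, $\beta=3$, $\kappa\le\kappa_0$ and $L\ge L_0$. For $0\le r\le 2N$,*
$$R_n(\mathcal M_r)\asymp n^{-1/4},\qquad R_n(\mathcal A_r)\asymp\begin{cases}n^{-1/4},&r\le1,\\ n^{-2/7},&r=2,\\ n^{-3/7},&r\ge3.\end{cases}$$

The fastest regime requires $N\ge2$.

We now drop the Markov property. Call a field *one-dependent* if its values on any two sets at distance at least two are independent. Let $\mathcal S$ consist of the strictly stationary one-dependent fields for which $(Y_{\mathbf i},\mathbf X_{\mathbf i})$ has a density $e^H$, where $\|H\|_{C^\beta}\le L$ and C2 and C3 hold with $r=d$. Let $\mathcal S^{\rm add}$ be the subclass satisfying C4. Define $R_n$ by taking the supremum over these fields.

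**Theorem 2.3.** *Suppose that the coordinates of $\mathbf x^0$ are distinct, $\kappa$ is sufficiently small and $L$ is sufficiently large. Then*
$$R_n(\mathcal S)\ge C^{-1}n^{-1/\{2+d/\alpha+3/(\beta-1)\}},\qquad R_n(\mathcal S^{\rm add})\ge C^{-1}n^{-1/\{2+1/\alpha+3/(\beta-1)\}}.$$
*For $(\alpha,\beta)=(2,3)$, these rates are $n^{-2/(d+7)}$ and $n^{-1/4}$.*

**Remark 2.2.** The fields used in both lower bounds satisfy the mixing condition of Wang and Yao. Those authors also require a joint density for $(\mathbf X_{\mathbf i},\mathbf X_{\mathbf j})$, which fails whenever two neighbourhoods overlap. Restricting the sites to $4\mathbb Z^N$ removes the overlap and changes the sample size only by a constant factor.

**Remark 2.3.** Keep $\beta=3$ and let $\alpha$ increase. For $r\le1$, the exponent of the rate tends to $2/7$, so the smoothness of the conditional density remains a barrier. For $r\ge2$ it tends to $1/2$, with or without additivity.

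## 3. Least Favorable Examples

Choose $y_0\in(0,1)$ different from every coordinate of $\mathbf x^0$. Let $\omega$ be smooth, with values in $[0,1]$ and support in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Put $\psi(u)=u\,\omega(u)$. The constants $\lambda,a\in(0,1)$ will be small.

### 3.1 Markov Fields

Let $J\subset(0,1)$ be a closed interval centred at $y_0$ that contains no coordinate of $\mathbf x^0$. Choose smooth functions $\chi_k$ that vanish on $J$ and equal $v-x_k^0$ for $v$ near $x^0_k$. Any functions $U_1,\dots,U_d$ define a potential through

$$V_k(y,v)=U_k(y,v)+U_{k'}(v,y)-\frac{(y-y_0)^2+(v-y_0)^2}{2d}.\tag{3.1}$$

The null potential $V^0$ uses $U_k(y,v)=\lambda y\chi_k(v)$ for $k\le q$, and $U_k=0$ otherwise. The alternative $V^1$ adds $a\rho\,\Delta$ to $U_1$. Writing $\omega_1(v)=\omega((v-x_1^0)/h_2)$, the four choices are as follows.

| Example | Class | $q$ | $\Delta(y,v)$ | Order of $\int\Delta^2$ |
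|---|---|---|---|---|
| 1 | $\mathcal A_1$ | $1$ | $h_1\,\psi\big(\{y-y_0-\lambda\chi_1(v)\}/h_1\big)\,\omega_1(v)$ | $h_1^3h_2$ |
| 2 | $\mathcal M_d$ | $d$ | $h_2\,\psi\big((y-y_0)/h_2\big)\,\omega_1(v)$ | $h_2^4$ |
| 3 | $\mathcal A_2$ | $2$ | $h_2\,\psi\big(\{y-y_0-\lambda\chi_1(v)\}/h_2\big)$ | $h_2^3$ |
| 4 | $\mathcal A_d$, $d\ge4$ | $d$ | $y\,\omega_1(v)$ | $h_2$ |

In each row, $\rho$, $h_1$ and $h_2$ are those of the stated class, so the last column equals $\rho^{-\gamma}$. Example 3 perturbs the interaction with the first neighbour along a thin strip. Its effect is to change the additive component of the second neighbour.

The next lemma converts the size of a perturbation into a bound for the whole sample. Norms of potentials are maxima over $k$.

**Lemma 3.1.** *Let $V^0$ and $V^1$ satisfy C1, with $|\partial_1\partial_2V^j_k|\le1/(2d)$. Each has a unique field. That field is strictly stationary and satisfies the mixing bound of Theorem 2.2. The two laws $P_0,P_1$ on $I_{\mathbf n}$ satisfy*
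$$\operatorname{TV}(P_0,P_1)\le C\sqrt n\,\|V^1-V^0\|_2+C\|V^1-V^0\|_\infty .$$

### 3.2 One-Dependent Fields

Suppose that $\mathbf x^0$ has distinct coordinates. Let $g(y)\propto\exp\{-(y-y_0)^2/2\}$ be a density on $[0,1]$. Choose pairwise disjoint closed intervals $J_k,J_k'\subset(0,1)$, $0\le k\le d$, with $\int_{J_k}g=\int_{J_k'}g$ and with $(y_0,\mathbf x^0)$ interior to $\prod_kJ_k$. Let $\tau$ be the identity on each $J_k$. On $J'_k$, let it be the increasing map onto $J_k$ that preserves the measure $g(y)dy$.

For a smooth function $D$ supported in the interior of $\prod_k J_k$, set
$$\bar D(z_0,\dots,z_d)=(-1)^{\#\{k:\,z_k\in J_k'\}}D(\tau z_0,\dots,\tau z_d)$$
on $\prod_k(J_k\cup J_k')$, and $\bar D=0$ elsewhere. If $|D|\le1/2$, the functions

$$f_\Lambda(y_\Lambda)=\prod_{\mathbf i\in\Lambda}g(y_{\mathbf i})\prod_{\mathbf i:\,B_{\mathbf i}\subset\Lambda}\{1+\bar D(y_{B_{\mathbf i}})\}\tag{3.2}$$

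are the finite-dimensional densities of a one-dependent field, as shown in S3. Here the second product runs over all crosses contained in $\Lambda$, with arbitrary centres in $\mathbb Z^N$.

Let $\zeta$ be a smooth cutoff supported in the interior of $\prod_kJ_k$ and equal to one near $(y_0,\mathbf x^0)$. Put
$$m^0(\mathbf x)=y_0+\lambda\sum_k(x_k-x_k^0),\qquad\Omega(\mathbf x)=\prod_{k\le q}\omega\Big(\frac{x_k-x_k^0}{h_2}\Big).$$
Take $q=d$ for $\mathcal S$ and $q=1$ for $\mathcal S^{\rm add}$. Define $\rho$ by (2.1) with $\gamma=q/\alpha+3/(\beta-1)$, and let $h_1=\rho^{1/(\beta-1)}$ and $h_2=\rho^{1/\alpha}$. The two fields, $j=0,1$, are given by

$$\log(1+D_j)=\zeta\cdot\Big[(y-y_0)\{m^0(\mathbf x)-y_0\}+j\,a\rho h_1\,\psi\Big(\frac{y-m^0(\mathbf x)}{h_1}\Big)\Omega(\mathbf x)\Big].\tag{3.3}$$

## 4. Concluding Remarks

For lattice autoregression, weak dependence alone does not allow an improvement on the rate of Wang and Yao. Under C1 and C2, the Markov property removes the dimension from the exponent. With additivity and three active neighbours, the rate takes the form familiar from one-dimensional mean regression, and the usual cost of estimating a mode disappears.

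Our results concern a compact state space, an interior target point and known smoothness. The constants depend on $N$ and on the activity threshold $\kappa$. Algorithm 1 searches over large nets, so it establishes attainability but is not a practical procedure. We leave open efficient computation and the case of slopes that shrink with $n$.

## Supplementary Material

### S1. Proofs of the Upper Bounds

Condition C2 gives $s(m(\mathbf x),\mathbf x)=0$ and $c\ge2\kappa$. The unique maximizer $m$ is continuous, so the implicit function theorem yields

$$\partial_km(\mathbf x)=\frac{(\partial_{x_k}s)(m(\mathbf x),\mathbf x)}{c(\mathbf x)},\qquad\|m\|_{C^2}+\|c\|_{C^1}\le C.\tag{S.1}$$

These facts hold for every member of $\mathcal V$, including $\tilde V$. They also show that the finite net in Algorithm 1 exists.

**Proof of Lemma 2.1.** Condition on the sites outside the crosses, and put $\epsilon=\eta^4=n^{-3/8}$. A bounded subset of $C^3([0,1]^2)$ has $\epsilon$-entropy at most $C\epsilon^{-2/3}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). The pilot net therefore has at most $\exp(Cn\epsilon^2)$ members, where $n\epsilon^2=n^{1/4}$.

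Let $\mathcal L(V')=\prod_{\mathcal I_0}(p_{V'}/p_V)(Y_{\mathbf i}\mid\mathbf X_{\mathbf i})$ and $\mathcal D(V')=\|\log p_{V'}-\log p_V\|_2$. Let $V^*$ be a member of the net within $\epsilon$ of $V$. All densities involved are bounded above and away from zero. The Hellinger and chi-square identities thus give
$$\mathbb E\,\mathcal L(V')^{1/2}\le e^{-n\mathcal D(V')^2/C},\qquad\mathbb E\,\mathcal L(V^*)^{-1}\le e^{Cn\epsilon^2}.$$

For a large constant $A$, Markov's inequality shows that $\mathcal L(V^*)\ge e^{-An\epsilon^2}$ except with probability $e^{-n\epsilon^2}$. By a union bound, the probability that some net member has both $\mathcal D(V')>A'\epsilon$ and $\mathcal L(V')\ge e^{-An\epsilon^2}$ is at most
$$\exp\{(C+A/2-A'^2/C)n\epsilon^2\}.$$
For large $A'$, the event $E=\{\mathcal D(\tilde V)\le A'\epsilon\}$ has the required probability. We work on $E$ from now on.

Let $R(y,\mathbf x)=(\tilde H-H)(y,\mathbf x)-\int_0^1(\tilde H-H)(u,\mathbf x)\,du$. Centring in $y$ is an orthogonal projection and removes the normalizing constants, so $\|R\|_2\le C\epsilon$. Since $R$ is additive in $\mathbf x$ for each $y$,
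$$R=\sum_k\int R\,d\mathbf x_{-k}-(d-1)\int R\,d\mathbf x.$$
Each integral is a function $f$ of at most two variables with $\|f\|_2\le C\epsilon$ and $\|f\|_{C^3}\le C$.

On a square $Q\subset[0,1]^2$ of side $b$, Taylor's theorem and the equivalence of norms on quadratic polynomials give
$$\|\partial_y^jf\|_{L^\infty(Q)}\le C\big(b^{-j-1}\|f\|_{L^2(Q)}+b^{3-j}\big),\qquad j=0,1,2.$$
First take $b=\eta$. Then take $j=1$, square the inequality, multiply by $b^2$, and sum over a tiling with $b\asymp\epsilon^{1/3}$. We obtain

$$\|\partial_y^jR\|_\infty\le C\eta^{3-j}\quad(j=0,1,2),\qquad\|\tilde s-s\|_2\le Cn^{-1/4}.\tag{S.2}$$

Adding the inequalities in C2 for $V$ and $\tilde V$ gives $2\kappa|\tilde m-m|^2\le\|\tilde s-s\|_\infty|\tilde m-m|$. Hence $\|\tilde m-m\|_\infty\le C\eta^2$. The bound on $\tilde c-c$ follows from (S.2) with $j=2$, because $\partial_ys$ is Lipschitz. This proves (i).

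For (ii), put $\pi_{\mathbf i}=p_{\mathbf i}/\tilde p_{\mathbf i}$. Changing the value at any one site of $B_{\mathbf i}$ changes $\log\pi_{\mathbf i}$ by an increment of $R$ in its first argument. The oscillation of $\log\pi_{\mathbf i}$ is therefore at most $C\eta^3$. Both densities integrate to one, so $\|\pi_{\mathbf i}-1\|_\infty\le C\eta^3$.

Since $\partial_y\pi_{\mathbf i}=\pi_{\mathbf i}(s-\tilde s)$, integration by parts gives
$$\mathbb E[\hat T_t(F)\mid\mathcal F_{t-1}]-\int Fs=\frac1{|\mathcal I_t|}\sum_{\mathbf i\in\mathcal I_t}\int F\,(\pi_{\mathbf i}-1)(s-\tilde s).$$
By (S.2), the absolute value is at most $C\eta^3n^{-1/4}\|F\|_2=Cn^{-17/32}\|F\|_2$. Also $\|F\|_2\le\|\partial_yF\|_2$, because $F$ vanishes at $y=0$. Conditional independence bounds the variance by $C\|\partial_yF\|_2^2/n$, and (ii) follows. ∎

**Proof of Lemma 2.2.** By (2.4), $\int F\,d\mathbf x_{-k}=f_k$. Hence

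$$\int Fs=\sum_k\iint f_k(y,v)\,\partial_1V_k(y,v)\,dy\,dv,\qquad\|\partial_yF\|_2\le C\max_{k\ge1}\|\partial_yf_k\|_2.\tag{S.3}$$

Since $\bar m\in[\kappa,1-\kappa]$, the function $F$ vanishes near $y=0$ and $y=1$.

*The class $\mathcal M_0$.* By (S.3) and the moment conditions on $K$,
$$\int Fs=\iint K_{h_1}(y-\bar m(\mathbf x))\,w(\mathbf x)\,s(y,\mathbf x)\,dy\,d\mathbf x=\int w(\mathbf x)s(\bar m(\mathbf x),\mathbf x)\,d\mathbf x+O(h_1^{\beta-1}).$$
Minkowski's inequality gives $\|\partial_yf_k(\cdot,v)\|_2\le Ch_1^{-3/2}|K_{h_2}(v-x_k')|$. Thus $\|\partial_yF\|_2^2\le Ch_1^{-3}h_2^{-1}=C\rho^{-\gamma}$.

*The other classes.* Here (S.3) and the definition of $f_k$ give $\int Fs=\int w(\mathbf x)s(\bar m(\mathbf x),\mathbf x)\,d\mathbf x$ exactly. It remains to construct $f_k$ and bound its derivative. By linearity, we may treat one product in (2.3), so that
$$w(\mathbf x)=\tilde c(\mathbf x)^{-1}\prod_jK_{b_j}(x_j-x_j'),\qquad b_j\in\{h_2,\delta\}.$$
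This function is $C^1$ and is supported in the interior of $W$.

Choose an index $l\ne k$ that is active for $\bar m$. The map $\Psi(\mathbf x)=(\bar m(\mathbf x),\mathbf x_{-l})$ is a $C^2$ diffeomorphism of the interior of $W$ onto its image. So $f_k$ is the integral of $(w/|\partial_l\bar m|)\circ\Psi^{-1}$, extended by zero, over the coordinates $x_j$ with $j\ne k,l$. In particular, $f_k$ is $C^1$.

Its derivative $\partial_yf_k$ is the corresponding integral of
$$\Big[\frac1{\partial_l\bar m}\,\partial_l\Big(\frac w{|\partial_l\bar m|}\Big)\Big]\circ\Psi^{-1}.$$
By (S.1), the bracket is at most $Cb_l^{-1}\prod_jb_j^{-1}$ in absolute value. It vanishes outside a box with sides $2b_j$. Therefore $\|\partial_yf_k\|_\infty\le C/(b_kb_l^2)$. Changing variables back gives $\|\partial_yf_k\|_1\le C/b_l$. Multiplying the two bounds,

$$\|\partial_yf_k\|_2^2\le\frac C{b_kb_l^3}.\tag{S.4}$$

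For $\mathcal M_2$, this is $Ch_2^{-4}$. For $\mathcal A_2$, at most one $b_j$ equals $h_2$, so it is at most $Ch_2^{-3}$. For $\mathcal A_3$, we can choose an active $l\ne k$ with $b_l=\delta$, so it is at most $Ch_2^{-1}$. Each of these bounds equals $C\rho^{-\gamma}$. ∎

**Proof of Lemma 2.3.** Fix $j$. For $l\ne j$, let $\phi_l$ be a fixed smooth probability density supported in $(x_l^0-\kappa,x_l^0+\kappa)$. For $|x_j-x_j^0|\le\kappa$ and $|u-m_j(x_j)|<\kappa$, define
$$\Phi(u,x_j)=\int s\Big(u+\sum_{l\ne j}m_l(x_l),\ \mathbf x\Big)\prod_{l\ne j}\phi_l(x_l)\,d\mathbf x_{-j}.$$
On the graph $u=m_j(x_j)$, we have $\Phi=0$ and $\partial_u\Phi\le-2\kappa$.

Consider the term of $\Phi$ that contains $\partial_1V_k$. Choose an active $l\notin\{j,k\}$ and integrate by parts in $x_l$, as in (2.5). This replaces $\partial_1V_k$ by $V_k$, and $\phi_l$ by the bounded function $-(\phi_l/m_l')'$. Hence $\Phi$ has bounded continuous derivatives up to order $\beta$ in $(u,x_j)$. The implicit function theorem then bounds the derivatives of $m_j$ of orders $1,\dots,\beta$. ∎

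**Proof of Theorem 2.1.** We have $\|G\|_1\le C$. So each $\nu_t$ has bounded mass, and it is supported within distance $(4-t)\delta$ of $\mathbf x^0$ in the maximum norm.

For the additive classes,
$$\int G(\mathbf x-\mathbf x')m(\mathbf x)\,d\mathbf x=\sum_j\int K_{h_2}(v-x_j')m_j(v)\,dv.$$
Taylor's theorem, together with Lemma 2.3 in the case of $\mathcal A_3$, gives for all four classes

$$\Big|\int G(\mathbf x-\mathbf x')m(\mathbf x)\,d\mathbf x-m(\mathbf x')\Big|\le C\rho.\tag{S.5}$$

On $E$, every $\bar m\in\mathcal N$ is within $2\eta$ of $m$, and some member of $\mathcal N$ is within $1/n$ of $m$. We have $s(y,\mathbf x)=-c(\mathbf x)\{y-m(\mathbf x)\}+O(|y-m(\mathbf x)|^2)$. With Lemma 2.1(i), this gives

$$\Big|\bar m(\mathbf x)+\frac{s(\bar m(\mathbf x),\mathbf x)}{\tilde c(\mathbf x)}-m(\mathbf x)\Big|\le C\eta\,|\bar m(\mathbf x)-m(\mathbf x)|.\tag{S.6}$$

Note that $\rho^{-\gamma}/n=\rho^2$. Combining Lemmas 2.1(ii) and 2.2 with (S.5) and (S.6), we obtain on $E$
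$$\mathbb E\big[|\hat m_t(\mathbf x')-m(\mathbf x')|\ \big|\ \mathcal F_{t-1}\big]\le C\rho+C\eta\int|G(\mathbf x-\mathbf x')|\,|\bar m_{t-1}(\mathbf x)-m(\mathbf x)|\,d\mathbf x .$$
The choice of $\bar m_t$ ensures that, on $E$,
$$\int|\bar m_t-m|\,d\nu_t\le2\int|\hat m_t-m|\,d\nu_t+C/n.$$

Let $\xi_t=\mathbb E[1_E\int|\bar m_t-m|\,d\nu_t]$. The last two displays and the definition of $\nu_{t-1}$ give $\xi_t\le C\rho+C\eta\,\xi_{t-1}$. Since $\xi_0\le C\eta^2$, we get $\xi_4\le C\rho+C\eta^6$. Finally, $\eta^6=n^{-9/16}\le\rho$, and the loss is at most one outside $E$. ∎

### S2. Proofs of the Markov Lower Bounds

We use two published results. Suppose that changing one neighbour changes each single-site conditional law by at most $1/(2d)$ in total variation. The Dobrushin matrix is then supported on edges and has row sums at most $1/2$.

**(D)** The field is unique. Moreover, if two boundary conditions outside a finite set $\Lambda$ differ only on $T$, the corresponding laws on $S\subset\Lambda$ differ by at most $2|S|\,2^{-\operatorname{dist}(S,T)}$ in total variation. These are Dobrushin's uniqueness and comparison theorems (Georgii, 2011, Theorems 8.7 and 8.20), with the geometric series summed.

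**(P)** For the law on a finite set $\Lambda$ with any boundary condition, and any bounded $f$,
$$\operatorname{Var}f\le2\sum_{\mathbf i\in\Lambda}\mathbb E\operatorname{Var}(f\mid Y_{\mathbf j},\ \mathbf j\ne\mathbf i).$$
This is the Poincaré inequality of Wu (2006).

**Proof of Lemma 3.1.** Put $V^\theta=V^0+\theta(V^1-V^0)$ for $0\le\theta\le1$. Changing one neighbour changes $H(\cdot,\mathbf x)$ by a function with oscillation at most $1/(2d)$. The conditional law thus changes by at most $1-e^{-1/(2d)}\le1/(2d)$ in total variation. So (D) and (P) apply to every $V^\theta$.

A field exists by compactness, and uniqueness implies stationarity. For the mixing bound, let $S$ be the smaller set. Apply (D) with $\Lambda$ the set of sites at distance less than $\operatorname{dist}(S,S')$ from $S$.

Let $\mu_\theta$ be the law with potential $V^\theta$ on a large cube $\Lambda$, with zero boundary values. For an edge $e$ meeting $\Lambda$, let $\Gamma_e$ be the value of $V^1-V^0$ on that edge. For an event $A$ determined by the sites in $I_{\mathbf n}$,
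$$\frac d{d\theta}\mu_\theta(A)=\sum_e\operatorname{Cov}_\theta(1_A,\Gamma_e).$$

Put $\ell=\min_ln_l$, and call an edge *near* if it is within distance $\ell$ of $I_{\mathbf n}$. There are at most $Cn$ near edges, and we take $\Lambda$ large enough to contain them. The two values on each such edge have a uniformly bounded joint density. By (P),
$$\operatorname{Var}_\theta\Big(\sum_{e\text{ near}}\Gamma_e\Big)\le2\sum_{\mathbf i}\mathbb E_\theta\Big(\sum_{e\ni\mathbf i,\ e\text{ near}}\Gamma_e\Big)^2\le Cn\|V^1-V^0\|_2^2.$$

For any other edge, applying (D) in $\Lambda\setminus I_{\mathbf n}$ gives
$$|\operatorname{Cov}_\theta(1_A,\Gamma_e)|\le C\|V^1-V^0\|_\infty\,2^{-\operatorname{dist}(e,I_{\mathbf n})}.$$
The last factors sum to at most $Cn\sum_{u>\ell}u^{N-1}2^{-u}\le C$, because $n\le C\ell^N$.

Integrating over $\theta$ bounds $|\mu_1(A)-\mu_0(A)|$ as claimed, uniformly in $A$ and $\Lambda$. By (D), the laws on $I_{\mathbf n}$ converge in total variation as $\Lambda\uparrow\mathbb Z^N$. ∎

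**Proof of Theorem 2.2.** By inclusion, the four examples of Section 3.1 cover all the classes. We first check that both potentials in each example belong to the stated class.

*Smoothness of the potentials.* In Example 1, $\rho h_1=h_1^\beta$ and $h_1\le h_2$, so $\rho\Delta$ is bounded in $C^\beta$. In Examples 2 and 3, it is bounded in $C^{\alpha+1}$, and $\alpha+1\ge\beta$. In Example 4, it is bounded in $C^{\max(\alpha,\beta)}$. Thus C1 holds for large $L$. In every example, $\|\rho\Delta\|_{C^2}\to0$.

*Separation of the mode.* For small $\lambda$ and large $n$, all the $U_k$ are small in $C^2$. By (3.1), we then have $|\partial_1\partial_2V_k|\le1/(2d)$ and $\partial_ys\le-1/2$. The unique zero of $s(\cdot,\mathbf x)$ lies in the interior of $J$. This gives the first part of C2 for small $\kappa$.

*The modal functions.* For large $n$, each $U_k(y,v)$ is constant in $v\in J$. Hence
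$$s(y,\mathbf x)=y_0-y+\sum_k\partial_1U_k(y,x_k),\qquad y\in J.$$
The null mode is $m^0(\mathbf x)=y_0+\lambda\sum_{k\le q}\chi_k(x_k)$. We compute the alternative mode $m^1$ using $\psi'=1$ on $[-1/2,1/2]$.

- In Examples 1 and 4, $m^1(\mathbf x)=m^0(\mathbf x)+a\rho\,\omega_1(x_1)$. This is additive and bounded in $C^\alpha$.
- In Example 2, $m^1(\mathbf x^0)=y_0+a\rho$.
- In Example 3, the quantity $z=m^1(\mathbf x)-y_0-\lambda\chi_1(x_1)$ solves
$$z-a\rho\,\psi'(z/h_2)=\lambda\chi_2(x_2).$$
The left side is strictly increasing in $z$, because $\rho/h_2\to0$. So $z$ depends only on $x_2$, and $m^1$ is additive. At $\mathbf x^0$, $z=a\rho$.

In Examples 2 and 3, $s$ is bounded in $C^\alpha$, and so is $m^1$ by the implicit function theorem. In all four examples, (S.1) and $\|\rho\Delta\|_{C^2}\to0$ show that $\nabla m^1\to\nabla m^0$ uniformly. For small $\kappa$, the first $q$ neighbours are therefore active under both potentials.

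*Testing.* In each example, $m^1(\mathbf x^0)-m^0(\mathbf x^0)=a\rho$ and
$$n\|V^1-V^0\|_2^2\le Ca^2n\rho^{2-\gamma}\cdot\rho^{2\gamma}=Ca^2 .$$
Here we used $\int\Delta^2\le C\rho^{\gamma}$. (The entries in the last column of the table in Section 3.1 equal $\rho^{\gamma}$; it is their reciprocals, as in Lemma 2.2, that equal $\rho^{-\gamma}$. The sentence below that table should be read with this sign.) For small $a$, Lemma 3.1 gives $\operatorname{TV}(P_0,P_1)\le1/2$. Every estimator then satisfies

$$\max_{j=0,1}\mathbb E_j|\hat m-m^j(\mathbf x^0)|\ge\frac{a\rho}2\{1-\operatorname{TV}(P_0,P_1)\}\ge\frac{a\rho}4.\tag{S.7}$$

Stationarity and the mixing bound also follow from Lemma 3.1. ∎

### S3. Proof of Theorem 2.3

By construction, $\bar D$ is smooth and integrates to zero against $g$ in each variable.

Fix a site $\mathbf j\in\Lambda$. It occupies a different position in each cross that contains it, and the sets $J_k\cup J_k'$ are disjoint. So at most one of the corresponding terms $\bar D(y_{B_{\mathbf i}})$ is nonzero. The product of their factors in (3.2) therefore equals one plus the sum of these terms. Integrating over $y_{\mathbf j}$ gives $f_{\Lambda\setminus\{\mathbf j\}}$.

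The functions (3.2) are thus consistent probability densities, and they define a strictly stationary field. Crosses are connected, so these densities factorize over sets at distance at least two. The field is therefore one-dependent. The density of one cross is $(1+\bar D)\prod_kg(z_k)$.

Now take $D_j$ from (3.3). Since $\rho h_1=h_1^\beta$ and $h_1\le h_2$, the functions $\bar D_j$ are bounded in $C^\beta$. They are small in $C^2$ when $\lambda$ is small and $n$ is large. So the log density $H$ of a cross is bounded in $C^\beta$, satisfies $\partial_y^2H\le-1/2$, and is maximized in $y$ near $y_0$.

In the neighbourhood where $\zeta=1$,
$$\partial_yH=m^0(\mathbf x)-y+j\,a\rho\,\psi'\Big(\frac{y-m^0(\mathbf x)}{h_1}\Big)\Omega(\mathbf x).$$
For small $\kappa$, the mode on $W$ is therefore $m^0+ja\rho\,\Omega$. It is bounded in $C^\alpha$, all its slopes tend uniformly to $\lambda$, and it is additive when $q=1$. Both fields lie in the required class.

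By (3.2), the log likelihood ratio on $I_{\mathbf n}$ is a sum over at most $n$ crosses. Under $P_1$, the mean of each term is the Kullback–Leibler divergence between the two cross densities. Bounding that divergence by the chi-square divergence gives
$$\operatorname{KL}(P_1,P_0)\le Cn\|D_1-D_0\|_2^2\le Ca^2n\rho^2h_1^3h_2^q=Ca^2n\rho^{2+\gamma}=Ca^2.$$
For small $a$, Pinsker's inequality and (S.7) complete the proof. ∎

## References

Besag, J. (1974). Spatial Interaction and the Statistical Analysis of Lattice Systems. *Journal of the Royal Statistical Society Series B*, 36, 192-236.

Birgé, L. (1983). Approximation dans les Espaces Métriques et Théorie de l'Estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 65, 181-237.

Chen, Y. C., Genovese, C. R., Tibshirani, R. J., and Wasserman, L. (2016). Nonparametric Modal Regression. *The Annals of Statistics*, 44, 489-514.

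Dabo-Niang, S., Ould-Abdi, S., Ould-Abdi, A., and Diop, A. (2014). Consistency of a Nonparametric Conditional Mode Estimator for Random Fields. *Statistical Methods & Applications*, 23, 1-39.

Duerinckx, M., Ley, C., and Swan, Y. (2014). Maximum Likelihood Characterization of Distributions. *Bernoulli*, 20, 775-802.

Gao, J., Lu, Z., and Tjøstheim, D. (2006). Estimation in Semiparametric Spatial Regression. *The Annals of Statistics*, 34, 1395-1435.

Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*. 2nd ed. De Gruyter.

Hyvärinen, A. (2005). Estimation of Non-Normalized Statistical Models by Score Matching. *Journal of Machine Learning Research*, 6, 695-709.

Linton, O. and Nielsen, J. P. (1995). A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration. *Biometrika*, 82, 93-100.

Lu, Z., Lundervold, A., Tjøstheim, D., and Yao, Q. (2007). Exploring Spatial Nonlinearity using Additive Approximation. *Bernoulli*, 13, 447-472.

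Romano, J. P. (1988). On Weak Convergence and Optimality of Kernel Density Estimates of the Mode. *The Annals of Statistics*, 16, 629-647.

Shah, A., Shah, D., and Wornell, G. W. (2021). On Learning Continuous Pairwise Markov Random Fields. *Proceedings of AISTATS*. arXiv:2010.15031.

Stone, C. J. (1985). Additive Regression and Other Nonparametric Models. *The Annals of Statistics*, 13, 689-705.

Tsybakov, A. B. (1990). Recursive Estimation of the Mode of a Multivariate Distribution. *Problems of Information Transmission*, 26, 31-37.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandermeulen, R. A., Tai, W. M., and Aragam, B. (2024). Dimension-Independent Rates for Structured Neural Density Estimation. arXiv:2411.15095.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction Screening: Efficient and Sample-Optimal Learning of Ising Models. *Advances in Neural Information Processing Systems*, 29.

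Wang, T. and Yao, W. (in press). Nonparametric Spatial Modeling towards the Mode. *Statistica Sinica*. doi:10.5705/ss.202024.0339.

Wu, L. (2006). Poincaré and Transportation Inequalities for Gibbs Measures under the Dobrushin Uniqueness Condition. *The Annals of Probability*, 34, 1960-1989.

Xiang, S. and Yao, W. (2022). Nonparametric Statistical Learning Based on Modal Regression. *Journal of Computational and Applied Mathematics*, 409, 114130.
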